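\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\stake}{\mathrm{stake}}

\begin{document}
\title{Unverified Data Curation: Independent Agents with a Mutual-Information Privacy Cost Reveal Boundedly Many Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Unverified Data Curation}
\institute{}
\maketitle

\begin{abstract}
A curator wants to compute a binary function of data held by privacy-aware agents, who in turn want to learn its value. How much will the agents disclose if the curator cannot verify how they generate their reports? Does it help to have many agents, many rounds, or money? Which functions can still be computed?

We answer these questions for independent data, a unit profit from a correct guess, and a privacy cost of $\lambda\in(0,1]$ per nat of mutual information. In every equilibrium of every finite interactive protocol, all the agents together reveal at most $17\lambda^{-3}e^{1/(2\lambda)}$ nats, whatever their number and whatever the function. The bound survives payments based on the reports, and it is tight up to a factor polynomial in $1/\lambda$. When the data are uniform bits, the curator's accuracy can be matched up to any fixed error by reading a bounded number of bits. For such data we also characterize the families of functions that can be computed without payments, to any given accuracy, at one positive $\lambda$ for the whole family.
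\end{abstract}

\section{Introduction}

Suppose that the users of some service want to know whether most of them overpay for it. Each user installs an add-on that reports to a curator (the `center'), and the center tells the users what she has learned. The users value their privacy, so they may prefer an add-on that adds noise. The center has to buy their data with the answer that she computes from it.

Shahmoon, Smorodinsky and Tennenholtz \cite{SST} showed that this trade works very generally. In their model some protocol has a fully truthful equilibrium unless there is a \emph{fanatic} agent, whose privacy is worth more to her than the answer. Their center, however, observes which add-on each agent has installed, and can withhold the answer from anyone who adds noise. A center who only receives messages has no such power. We ask what she can still achieve.

We give the center any finite number of rounds of private, adaptive communication, and we hide the add-ons from her. The agents' data are independent. An agent earns $1$ for guessing the social function correctly. As in \cite{SST}, she pays a privacy price for the add-on that she actually uses. We take this price to be $\lambda\in(0,1]$ times the mutual information between her datum and the center's view. An agent still has a reason to report accurately: the center may then tell her something that suits her own datum.

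First, we show that this reason buys only a {\bf bounded total amount of information}. In every equilibrium of every protocol, the whole society reveals at most
\[
B(\lambda)=17\,\lambda^{-3}e^{1/(2\lambda)}
\]
nats (Theorem~\ref{thm:bound}). The bound does not depend on the number of agents, on the size of their data or on the social function. Payments that depend on the messages do not change it. If instead the center may inspect $k$ add-ons on average before her final replies, the bound becomes $B(\lambda)(1+k)$ (Corollary~\ref{cor:audit}). The exponent $1/(2\lambda)$ is exact as $\lambda\to0$ (Theorem~\ref{thm:opt}).

For example, take the majority of uniform bits and $\lambda=1/3$. An agent's own bit predicts the majority with probability at most $3/4$, and truthfulness costs $\lambda\ln2<1/4$. No agent is fanatic, so a center who sees the add-ons can collect all $N$ bits. A center who does not see them collects fewer than $3000$ bits of information, however large $N$ is.

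Second, for uniform bits we determine what this information is good for. Up to an error $\varepsilon$, anything that the center predicts in equilibrium can be predicted by adaptively reading $64B(\lambda)^3/\varepsilon^7$ of the agents' bits (Theorem~\ref{thm:sim}). Hence, for fixed $\lambda$, a large society adds almost nothing to her knowledge of any anonymous statistic. To predict the majority with a constant advantage she must inspect a constant fraction of the add-ons (Corollary~\ref{cor:anon}).

Third, again for uniform bits, we classify the functions that can be computed without payments or inspections. We call a family of functions \emph{curatable} if every accuracy below $1$ is attainable at some positive price that serves the whole family. A family is curatable if and only if its members are uniformly close to functions of boundedly many agents, and no influential agent can nearly recover the answer after lying (Theorem~\ref{thm:class}). A one-round protocol then suffices. Our positive results give the existence of an accurate equilibrium; they do not give uniqueness.

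\section*{Related Work}

Our starting point is \cite{SST}, which also proposes classifying social functions according to the center's ability to elicit data. The question posed there concerns uniqueness with observed add-ons. Ours concerns existence with hidden ones. Mechanisms that give out data in return for observed contributions are also studied in \cite{KGJ,HPY}.

Unverified inputs are the subject of non-cooperative computation. Shoham and Tennenholtz \cite{ShT} show that, with independent inputs, a Boolean function is deterministically non-cooperatively computable exactly when it is neither dominated nor reversible. McGrew, Porter and Shoham \cite{MPS} add privacy as a lexicographic concern. For a single function, our classification returns the condition of \cite{ShT}. For a family, the positive price adds a new obstruction, which excludes majority. Smorodinsky and Tennenholtz \cite{SmT} study sequential elicitation of anonymous functions when each agent has a fixed cost of accessing her input.

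That few agents with independent types can be pivotal is a theme of Mailath and Postlewaite \cite{MP} and of Al-Najjar and Smorodinsky \cite{AS}. We use the same orthogonality principle, applied to the center's posterior. It does not suffice here, because an agent knows her own datum. When reports are nearly exact, all the agents can have a large stake in them at once. Our proof combines orthogonality with the high marginal price of nearly exact reports, and Theorem~\ref{thm:price} shows that the second ingredient is needed.

Bassily et al.\ \cite{BDSZZ} show that self-chosen privacy levels are inefficient in a mean estimation game. Martinelli \cite{Mar} studies how the cost of information limits its aggregation in large elections. Those works analyze particular mechanisms, whereas our bound ranges over all finite protocols. Ghosh et al.\ \cite{GLRS} buy private data without verification by exploiting correlation between the agents, which our model excludes.

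The proof of Theorem~\ref{thm:sim} uses the revealment inequality of Schramm and Steif \cite{SS}, in the fractional form due to Gross \cite{Gross}. We reproduce their argument for completeness. We apply it at the leaves of a greedily built tree, a familiar device in query complexity (see, e.g., \cite{AA}). Related cost measures for query algorithms appear in \cite{BB,ABB}.

\section{The Model}

There are $N$ agents and a center, who is indexed by $0$. Participant $i$ holds a datum $b_i$, drawn from a finite set according to a distribution $\mu_i$. The data are independent. The social function is $g(b_0,\dots,b_N)\in\{-1,1\}$. In the \emph{bit model}, which is the setting of \cite{SST}, every $b_i$ is uniform on $\{-1,1\}$. The game proceeds as follows.
\begin{enumerate}
\item The center commits to a protocol with finitely many rounds and finite message sets. In each round she sends every agent a private message and receives an answer. After the last round she sends every agent a private final reply. Her messages may depend on $b_0$, on all earlier answers, and on a finite random seed $\omega$ that is independent of the data.
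\item The agents simultaneously choose strategies (add-ons). A strategy $s_i$ gives the distribution of $i$'s next answer as a function of $b_i$ and of the messages she has sent and received. The center does not observe $s_i$.
\item The data are drawn and the protocol is run.
\item Each agent guesses $g(b)$ optimally from $b_i$ and her \emph{history} $h_i$, which lists all the messages she sent and received.
\end{enumerate}

The center's view is the \emph{transcript} $T=(b_0,\omega,h_1,\dots,h_N)$. For a $\{-1,1\}$-valued $f$ and an observation $Y$, let
\[
\acc(f\mid Y)=\tfrac12+\tfrac12\,\E\bigl|\E[f\mid Y]\bigr|
\]
be the success probability of the best guess of $f$ from $Y$. The \emph{profit} and the \emph{utility} of agent $i$ at the profile $\vec s$ are
\[
V_i(\vec s)=\acc(g\mid b_i,h_i),\qquad U_i(\vec s)=V_i(\vec s)-\lambda\, I(b_i;T).
\]
Here $0<\lambda\le1$, logarithms are natural, and both terms are computed under $\vec s$. When an agent sends a single bit $m_i$ in the bit model, her price is $\lambda I(b_i;m_i)$, which is one of the price functions allowed in \cite{SST}. An \emph{equilibrium} is a profile at which no agent can raise her utility by changing her strategy.\footnote{Lotteries over add-ons give no new equilibrium outcomes. A lottery is equivalent to a single add-on with the same expected profit and, by convexity of mutual information in the channel, no larger price.}

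\subsection{A Preliminary Result}

Fix a protocol and a profile. Let $\pi_i(x,h)$ be the product of the probabilities that $s_i$ assigns to the answers in the history $h$ when $b_i=x$. Put
\[
\bar\pi_i(h)=\sum_x\mu_i(x)\pi_i(x,h),\qquad r_i(x,h)=\frac{\pi_i(x,h)}{\bar\pi_i(h)}.
\]
The ratio is defined at every history that occurs with positive probability. For a quantity $F_i(x,T)$ attached to agent $i$, write
\[
\langle F_i\rangle=\E_T\sum_x\mu_i(x)F_i(x,T).
\]
Let $\varphi(r)=r\ln r-r+1$, with $\varphi(0)=1$. The next lemma is the standard rectangle property of communication protocols; see, e.g., \cite{BJKS}.

\begin{lemma}\label{lem:product}
Given $T$, the data $b_1,\dots,b_N$ are independent, and $\Pr[b_i=x\mid T]=\mu_i(x)r_i(x,h_i)$. Consequently,
\[
I(b_1,\dots,b_N;T)=\sum_{i=1}^N I(b_i;T),\qquad I(b_i;T)=\langle\varphi(r_i)\rangle.
\]
\end{lemma}

\begin{proof}
For a transcript $\tau$, let $w(\tau)$ be the probability of its pair $(b_0,\omega)$ if the center's messages in $\tau$ follow the protocol, and $0$ otherwise. Then $\Pr[T=\tau\mid b_1,\dots,b_N]=w(\tau)\prod_i\pi_i(b_i,h_i)$. Hence
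\begin{equation}\label{eq:product}
\Pr[T=\tau,\,b_1,\dots,b_N]=\Bigl(w(\tau)\prod_{i=1}^N\bar\pi_i(h_i)\Bigr)\prod_{i=1}^N\mu_i(b_i)\,r_i(b_i,h_i).
\end{equation}
Since $\sum_x\mu_i(x)r_i(x,h_i)=1$, the first factor is $\Pr[T=\tau]$ and the second is the posterior. The two identities follow from the definition of mutual information.\hfill$\blacksquare$
\end{proof}

\section{The Profitability of Dilution}

Our upper bound rests on a single kind of deviation, which is randomized response applied to the input of the add-on.

\begin{definition}
For $t\in[0,1]$, the \emph{dilution} $s_i[t]$ runs $s_i$ on $b_i$ with probability $1-t$, and on an independent sample from $\mu_i$ with probability $t$. The \emph{regret} of agent $i$ is
\[
\zeta_i=\sup_{t\in[0,1]}U_i(s_i[t],s_{-i})-U_i(\vec s).
\]
\end{definition}

In an equilibrium all the regrets are zero.

\begin{lemma}[Dilution Lemma]\label{lem:dilution}
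If agent $i$ switches to $s_i[t]$, the distribution of $T$ does not change, and $r_i$ becomes $(1-t)r_i+t$. Her profit decreases by exactly $t\langle(r_i-1)D_i\rangle$, where the functions $D_i(x,h_i)$ do not depend on $t$ and satisfy
\[
|D_i|\le\frac12,\qquad\sum_{i=1}^N\langle r_iD_i^2\rangle\le\frac14 .
\]
\end{lemma}

\paragraph*{\underline{Intuition}:}\mbox{}\\
The center cannot detect a dilution. The agent loses only because she sometimes receives advice that was meant for another value of her datum. This loss is governed by the effect of her datum on the center's forecast of $g$. The effects of different agents are orthogonal, so they all share one unit of variance.

\begin{proof}
Dilution replaces $\pi_i$ by $(1-t)\pi_i+t\bar\pi_i$, which leaves $\bar\pi_i$ unchanged. So the only factor of \eqref{eq:product} that changes is $r_i$, and it changes as stated. In particular, the joint distribution of $(T,b_{-i})$ is unchanged.

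Let $G_i(x,T)=\E[g(x,b_{-i})\mid T]$. The factor $r_i$ depends on $T$ only through $h_i$. Therefore, before and after the dilution, $b_i$ is independent of $(T,b_{-i})$ given $h_i$. In both cases an agent with datum $x$ and history $h_i$ guesses correctly with probability
\[
v_i(x,h_i)=\tfrac12+\tfrac12\bigl|\E[G_i(x,T)\mid h_i]\bigr|.
\]
Her profit is $\langle r_iv_i\rangle$, so it decreases by $t\langle(r_i-1)v_i\rangle$. Since $\sum_x\mu_i(x)(r_i(x,h_i)-1)=0$, we may subtract from $v_i$ any function of $h_i$. We replace it by
\[
D_i(x,h_i)=\tfrac12\bigl|\E[G_i(x,T)\mid h_i]\bigr|-\tfrac12\bigl|\E[g\mid h_i]\bigr|,
\]
where the expectations refer to the original profile. Clearly $|D_i|\le\frac12$.

Let $d_i(x,T)=G_i(x,T)-\E[g\mid T]$. Then $|D_i|\le\frac12|\E[d_i(x,T)\mid h_i]|$, and Jensen's inequality gives
\[
\langle r_iD_i^2\rangle\le\tfrac14\langle r_id_i^2\rangle=\tfrac14\,\E\bigl[d_i(b_i,T)^2\bigr].
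\]
Now condition on $T$. By Lemma~\ref{lem:product}, $d_i(b_i,T)$ is the orthogonal projection of $g$ on the mean-zero functions of $b_i$, and these $N$ subspaces are mutually orthogonal. Bessel's inequality gives $\sum_i\E[d_i(b_i,T)^2\mid T]\le\Var(g\mid T)\le1$.\hfill$\blacksquare$
\end{proof}

\section{The Information Bound}

This section contains the main result. We bound the information that the center receives, translate the bound into a limit on what she can predict, and show that its exponent cannot be improved.

\subsection{Boundedness}

\begin{theorem}[Boundedness]\label{thm:bound}
For independent data and $0<\lambda\le1$, every social function, protocol and strategy profile satisfy
\[
I(b_1,\dots,b_N;T)\le B(\lambda)\Bigl(1+\sum_{i=1}^N\zeta_i\Bigr),\qquad B(\lambda)=17\lambda^{-3}e^{1/(2\lambda)}.
\]
In particular, $I(b_1,\dots,b_N;T)\le B(\lambda)$ in every equilibrium.
\end{theorem}

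\paragraph*{\underline{Intuition}:}\mbox{}\\
The Dilution Lemma controls $D_i^2$ only with the weight $r_i$. It says nothing about values of $b_i$ that the center has nearly ruled out. But at such values a little dilution restores a great deal of privacy, more than any bounded stake can pay for. The proof treats the two regions separately.

\begin{proof}
Let
\[
\lambda'=\frac{\lambda}{1+2\lambda},\qquad t=\frac12e^{-1/(2\lambda')}=\frac1{2e}\,e^{-1/(2\lambda)}.
\]
For $r\ge0$ write $\rho=(1-t)r+t$ and $\ell(r)=(r-1)\ln\rho\ge0$. We need four elementary inequalities.

(a) $\varphi(r)-\varphi(\rho)\ge t\,\ell(r)$. This is convexity of $\varphi$, since $\varphi'(\rho)=\ln\rho$ and $r-\rho=t(r-1)$.

(b) $\ell(r)\ge(r-1)^2/(2M)$, where $M=\max\{r,1\}$. Indeed,
\[
|\ln\rho|\ge\frac{|\rho-1|}{\max\{\rho,1\}}\ge\frac{(1-t)|r-1|}{M},
\]
and $t\le\frac12$.

(c) $\varphi(r)\le2\ell(r)$. For $r\le1$, use $\varphi(r)\le(r-1)^2$ and (b). For $r\ge1$, use $\varphi(r)\le(r-1)\ln r$ and $\ln\rho\ge(1-t)\ln r$.

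(d) If $|D|\le\frac12$, then
\[
|r-1|\,|D|\le\lambda'\ell(r)+\frac{rD^2}{2\lambda' t}.
\]
If $r\le t$, then $\rho\le2t=e^{-1/(2\lambda')}$, so $\lambda'\ell(r)\ge|r-1|/2$ and the claim holds. If $r>t$, then $M\le r/t$. The claim then follows from (b) and
\[
|r-1|\,|D|\le\frac{\lambda'(r-1)^2}{2M}+\frac{MD^2}{2\lambda'}.
\]

Consider the deviation of agent $i$ to $s_i[t]$. By Lemmas~\ref{lem:product} and~\ref{lem:dilution} and by (a), it lowers her price by at least $\lambda t\langle\ell(r_i)\rangle$. It raises her utility by at most $\zeta_i$. Dividing by $t$ and using (d),
\[
\lambda\langle\ell(r_i)\rangle\le\langle(r_i-1)D_i\rangle+\frac{\zeta_i}t\le\lambda'\langle\ell(r_i)\rangle+\frac{\langle r_iD_i^2\rangle}{2\lambda't}+\frac{\zeta_i}t .
\]
We sum over $i$ and use (c) and $\sum_i\langle r_iD_i^2\rangle\le\frac14$:
\[
I(b_1,\dots,b_N;T)\le2\sum_i\langle\ell(r_i)\rangle\le\frac{2}{(\lambda-\lambda')t}\Bigl(\frac1{8\lambda'}+\sum_i\zeta_i\Bigr).
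\]
Since $\lambda\le1$, we have $\lambda'\ge\lambda/3$ and $\lambda-\lambda'\ge2\lambda^2/3$. The right-hand side is therefore at most
\[
\frac{6e}{\lambda^2}\,e^{1/(2\lambda)}\Bigl(\frac3{8\lambda}+\sum_i\zeta_i\Bigr)\le B(\lambda)\Bigl(1+\sum_i\zeta_i\Bigr).
\]
\hfill$\blacksquare$
\end{proof}

The theorem also covers two stronger centers. A center \emph{with payments} adds an arbitrary real function of $T$ to each agent's utility. A center \emph{with audits} makes no payments, but after the last answer she may inspect the add-ons of agents of her choice. She may choose them adaptively, and her final replies may depend on what she finds. The center of \cite{SST} audits everyone. As there, an equilibrium is a profile of add-ons.

\begin{corollary}\label{cor:audit}
With payments, every equilibrium satisfies $I(b_1,\dots,b_N;T)\le B(\lambda)$. With audits, every equilibrium in which the expected number of audited agents is $k$ satisfies $I(b_1,\dots,b_N;T)\le B(\lambda)(1+k)$.
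\end{corollary}

\begin{proof}
A dilution preserves the distribution of $T$, and so it preserves the expected payment. An equilibrium with payments therefore has zero regrets in the game without them.

For audits, fix an equilibrium $\vec s$ of a protocol $F$, and let $p_i$ be the probability that $i$ is audited. Let $F'$ be the protocol without audits that acts as if each inspection of an agent $j$ had found $s_j$. Under $\vec s$ the two protocols generate the same transcript.

Under $(s_i[t],s_{-i})$ their runs coincide unless $F'$ simulates an inspection of $i$. This event is determined by the transcript of $F'$, so by Lemma~\ref{lem:dilution} it still has probability $p_i$. Thus $i$'s profits in the two protocols differ by at most $p_i$. Her prices are equal, because all answers precede the audits. Since the dilution is not profitable in $F$, we have $\zeta_i\le p_i$ in $F'$. Finally, $\sum_ip_i=k$.\hfill$\blacksquare$
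\end{proof}

\subsection{Simulation}

From now on we work in the bit model. The center wants only one bit, $g(b)$, so a bound on her information does not yet stop her. She might hope to spread her budget thinly and adaptively over the whole society. We show that she could do about as well by reading a few bits exactly.

Let $y_i=\E[b_i\mid T]$, so that $r_i(x,h_i)=1+xy_i$. Following \cite{Gross}, call $\delta_i=\E[y_i^2]$ the \emph{revealment} of agent $i$. By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
\delta_i\le2I(b_i;T).
\end{equation}

\begin{lemma}\label{lem:reveal}
Let $b$ be a vector of independent uniform bits, and let $T$ be a finite random variable given which the bits remain independent. Suppose that all revealments are at most $\theta$. Let $u(T)\in[-1,1]$ and $H(b)=\E[u(T)\mid b]$. Then, for every $L>0$,
\[
\Var(H)\le\theta L^2+\frac1L\sum_i\delta_i .
\]
\end{lemma}

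The proof is given in Appendix A.

\begin{theorem}[Simulation]\label{thm:sim}
In the bit model, fix a protocol, a profile, $\varepsilon\in(0,1)$, and $R>0$ with $\sum_{i=1}^N\delta_i\le R$. There is a deterministic decision tree that reads $b_0$ and at most $8R^3/\varepsilon^7$ other bits, whose leaf $\Lambda$ satisfies
\[
\acc(f\mid T)\le\acc(f\mid\Lambda)+\varepsilon
\]
for every Boolean function $f$ of $(b_0,\dots,b_N)$. In an equilibrium, $64B(\lambda)^3/\varepsilon^7$ bits besides $b_0$ suffice.
\end{theorem}

\begin{proof}
Let $L=2R/\varepsilon^2$ and $\theta=\varepsilon^6/(8R^2)$, so that $\theta L^2+R/L=\varepsilon^2$. We identify a node $\nu$ of a tree with the event that $b$ reaches it. For an unread bit $i$ let $\delta_i(\nu)=\E[y_i^2\mid\nu]$, and let $R(\nu)$ be the sum of these numbers over the unread bits.

The tree first reads $b_0$. At any later node $\nu$ it reads an unread bit with $\delta_i(\nu)>\theta$, and it stops if there is none. When it reads bit $i$ at $\nu$, the average of $R(\cdot)$ over the two children is $R(\nu)-\delta_i(\nu)$. Let $\Lambda^*$ be the leaf reached, and let $q$ be the number of agents' bits read. Then
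\[
\E[R(\Lambda^*)]+\theta\,\E[q]\le R.
\]

Condition on a leaf. The unread bits are still independent and uniform. By Lemma~\ref{lem:product}, given $T$ as well they are independent with the same means $y_i$. Their revealments at the leaf are at most $\theta$.

Let $u(T)$ be the best guess of $f$, and let $H(b)=\E[u(T)\mid b]$. We apply Lemma~\ref{lem:reveal} at each leaf and average, which gives $\E[\Var(H\mid\Lambda^*)]\le\varepsilon^2$. By the Cauchy--Schwarz inequality,
\[
\E[uf]=\E[Hf]\le\E\bigl[\E[H\mid\Lambda^*]\,f\bigr]+\varepsilon\le\E\bigl|\E[f\mid\Lambda^*]\bigr|+\varepsilon .
\]
That is, $\acc(f\mid T)\le\acc(f\mid\Lambda^*)+\varepsilon/2$.

By Markov's inequality, $q$ exceeds $R/(\theta\varepsilon)=8R^3/\varepsilon^7$ with probability at most $\varepsilon$. Cut the tree at that depth. The accuracy at a cut node is at least $\frac12$, so this costs at most $\varepsilon/2$ more. The tree does not depend on $f$. In an equilibrium we may take $R=2B(\lambda)$, by Theorem~\ref{thm:bound} and \eqref{eq:pinsker}.\hfill$\blacksquare$
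\end{proof}

Call $g$ \emph{anonymous} if it is invariant under permutations of $b_1,\dots,b_N$.

\begin{corollary}\label{cor:anon}
Fix $\lambda\in(0,1]$ in the bit model.
\begin{enumerate}
\item As $N\to\infty$, the gain $\acc(g\mid T)-\acc(g\mid b_0)$ tends to $0$, uniformly over anonymous functions $g$, protocols and equilibria.
\item Let $N$ be even and let $g$ be the majority of $b_0,\dots,b_N$. In every equilibrium with $k$ audits in expectation,
\[
\acc(g\mid T)\le\frac12+O\Bigl(\sqrt{B(\lambda)(1+k)/N}\Bigr),
\]
where the implied constant is absolute.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Fix $\varepsilon$. The tree of Theorem~\ref{thm:sim} involves a set $J$ of agents whose size is bounded in terms of $\lambda$ and $\varepsilon$. The squared $L^2$ distance between $\E[g\mid b_0,b_J]$ and $\E[g\mid b_0]$ is the Fourier weight of $g$ on the sets $S$ with $\emptyset\ne S\setminus\{0\}\subseteq J$. By anonymity it equals its average over all sets $J$ of the same size, which is at most $|J|/N$. So the gain is at most $\varepsilon+\frac12\sqrt{|J|/N}$.

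(2) Let $R=\sum_i\delta_i$. Then $R\le N$, and $R\le2B(\lambda)(1+k)$ by Corollary~\ref{cor:audit}. Given $T$, the sum $b_1+\dots+b_N$ has independent terms, mean $Y=\sum_iy_i$ and variance $N-\sum_iy_i^2$. The law of total variance gives $\E[Y^2]=R$. The conditional variance is below $N/2$ with probability at most $2R/N$. When it is not, the Berry--Esseen theorem gives
\[
\bigl|\Pr[g=1\mid T]-\tfrac12\bigr|=O\bigl((|Y|+1)/\sqrt N\bigr).
\]
Taking expectations proves the claim.\hfill$\blacksquare$
\end{proof}

\subsection{Optimality}

Our positive results all use the following protocol.

\begin{definition}[The direct protocol]
Let $A$ be a set of agents and let $f$ be a Boolean function of $b_0$ and $b_A$. Each agent $i\in A$ sends one bit $m_i$, and the center announces $f(b_0,m_A)$ to all agents.

The protocol has \emph{margin} $\sigma$ if the following holds for every $i\in A$ and each value of $b_i$. When the other agents in $A$ are truthful, sending $-b_i$ instead of $b_i$ lowers $i$'s probability of guessing $g$ correctly by at least $\sigma$.
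\end{definition}

\begin{lemma}[Existence]\label{lem:exist}
Suppose that a direct protocol has margin $\sigma$. Let $\Delta\ge3\lambda$ and $\bar\alpha=3e^{-\Delta/\lambda}$, and assume that $2|A|\bar\alpha\le\sigma-\Delta$. Then there is an equilibrium in which every agent in $A$ misreports each value of her bit with probability at most $\bar\alpha$.
\end{lemma}

The proof is a fixed-point argument and is given in Appendix B. We apply the lemma to the inner product function of $N=2n$ agents,
\[
\mathrm{IP}_n(b)=\prod_{j=1}^n\max\{b_{2j-1},b_{2j}\}.
\]

\begin{lemma}\label{lem:ip}
For $f=g=\mathrm{IP}_n$ and $A=\{1,\dots,2n\}$, the direct protocol has margin $\frac12-2^{-n}$.
\end{lemma}

\begin{proof}
Let $i'$ be the partner of $i$, and let $P$ be the product of the other $n-1$ factors, so that $\E[P]=2^{1-n}$. Then $g=P$ if $b_i=1$, and $g=Pb_{i'}$ if $b_i=-1$. The variables $P$ and $Pb_{i'}$ are independent. A truthful agent hears the one she needs. A liar hears the other, and guesses correctly with probability at most $\frac12+2^{-n}$.\hfill$\blacksquare$
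\end{proof}

\begin{theorem}[Optimality]\label{thm:opt}
For every sufficiently small $\lambda$ there is an instance of the bit model with $N=\Theta(\lambda e^{1/(2\lambda)})$ agents, and a direct protocol with an equilibrium in which
\[
I(b_1,\dots,b_N;T)\ge N/2\qquad\text{and}\qquad\acc(g\mid T)\ge1-\lambda.
\]
Every decision tree that reads at most $N/4$ of the agents' bits predicts this $g$ with probability at most $\frac12+2^{-N/4}$.
\end{theorem}

\begin{proof}
Let $\Delta=\frac12-2\lambda$, so that $\bar\alpha=3e^2e^{-1/(2\lambda)}$. Take $g=\mathrm{IP}_n$ with $n=\lfloor\lambda/(4\bar\alpha)\rfloor$. For small $\lambda$ we have $\Delta\ge3\lambda$ and $2^{-n}\le\lambda$. Hence $2N\bar\alpha\le\lambda\le(\frac12-2^{-n})-\Delta$, and Lemma~\ref{lem:exist} applies.

In the resulting equilibrium all the reports are correct with probability at least $1-N\bar\alpha\ge1-\lambda$. By Fano's inequality, each $I(b_i;m_i)$ tends to $\ln2>\frac12$ as $\lambda\to0$, uniformly in $i$. Finally, at each leaf of a tree that reads at most $n/2$ bits, at least $n/2$ pairs are unread. The conditional mean of $g$ there is at most $2^{-n/2}$ in absolute value.\hfill$\blacksquare$
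\end{proof}

Thus, as $\lambda\to0$, the most information that an unverified society can reveal lies between $\Omega(\lambda)\,e^{1/(2\lambda)}$ and $17\lambda^{-3}e^{1/(2\lambda)}$. For fixed $\varepsilon<\frac12$, the depth needed in Theorem~\ref{thm:sim} is $e^{\Theta(1/\lambda)}$.

\section{Curatable Functions}

We now ask which statistics the center can compute without payments or audits. Let $\mathcal G$ be a family of social functions in the bit model. Its members may have different numbers of agents.

\begin{definition}
The family $\mathcal G$ is \emph{curatable} if for every $\varepsilon>0$ there is $\lambda\in(0,1]$ such that every $g\in\mathcal G$ has a protocol with an equilibrium, at price $\lambda$, in which $\acc(g\mid T)\ge1-\varepsilon$.
\end{definition}

When the agent $i$ is clear from the context, we write $g_a$ for the function of $b_{-i}$ obtained by setting $b_i=a$.

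\begin{definition}
The \emph{influence} and the \emph{stake} of an agent $i\ge1$ are
\[
\Inf_i(g)=\Pr[g_1\ne g_{-1}],\qquad\stake_i(g)=\min_{a,\psi}\Pr[g_a\ne\psi(g_{-a})],
\]
where $a\in\{-1,1\}$ and $\psi$ ranges over the four maps from $\{-1,1\}$ to itself.
\end{definition}

The stake is the smallest error with which an agent who lied can reconstruct the true answer from the false one. For an agent with positive influence it is zero in two cases: one value of her bit determines $g$, or flipping her bit always flips $g$. These are the dominated and the reversible functions of \cite{ShT}.

\begin{theorem}[Classification]\label{thm:class}
A family $\mathcal G$ in the bit model is curatable if and only if both of the following conditions hold.
\begin{enumerate}
\item[(J)] For every $\varepsilon>0$ there is $K$ such that every $g\in\mathcal G$ agrees, with probability at least $1-\varepsilon$, with a function of $b_0$ and at most $K$ other bits.
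\item[(S)] For every $\varepsilon>0$ there is $\kappa>0$ such that $\Inf_i(g)\ge\varepsilon$ implies $\stake_i(g)\ge\kappa$, for every $g\in\mathcal G$ and every agent $i$.
\end{enumerate}
When they hold, for each $\varepsilon$ a direct protocol works at all sufficiently small prices, and every agent also learns $g$ with probability at least $1-\varepsilon$.
\end{theorem}

\begin{proof}[Direction 1]
Let $\mathcal G$ be curatable. Fix $\varepsilon\in(0,1)$, and take a price $\lambda$ at which every $g\in\mathcal G$ has an equilibrium with accuracy at least $1-\varepsilon/4$. By Theorem~\ref{thm:sim}, every $g\in\mathcal G$ is predicted with probability at least $1-\varepsilon$ by a tree whose depth is bounded in terms of $\lambda$ and $\varepsilon$. Such a tree involves boundedly many bits. This proves (J).

For (S), fix $g$, such an equilibrium, and an agent $i$ with $\Inf_i(g)\ge\varepsilon$. Let $z=\stake_i(g)$ be attained at $(a,\psi)$. Let $p_x$ be $i$'s equilibrium probability of a correct guess given $b_i=x$. If $\psi$ is a bijection, both values of $a$ attain the minimum, and we choose $a$ so that $p_{-a}\ge p_a$.

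Let $i$ deviate by always running her add-on on the input $-a$. Her price becomes zero. When $b_i=-a$ she still succeeds with probability $p_{-a}$. When $b_i=a$ she can apply $\psi$ to the guess that she would have made with the bit $-a$. This succeeds with probability $1-z$ if $\psi$ is constant, and with probability at least $p_{-a}-z$ if $\psi$ is a bijection. Both numbers are at least $p_a-z$, so her profit falls by at most $z/2$. Hence $\lambda I(b_i;T)\le z/2$, and \eqref{eq:pinsker} gives $\E|y_i|\le\sqrt{z/\lambda}$.

Given $(T,b_{-i})$, each value of $b_i$ has probability at least $(1-|y_i|)/2$. Whenever $g_1\ne g_{-1}$, the center's guess is wrong for one of the two values. Therefore
\[
\frac\varepsilon4\ge\E\Bigl[\frac{1-|y_i|}2\,\mathbf 1\{g_1\ne g_{-1}\}\Bigr]\ge\frac{\varepsilon-\sqrt{z/\lambda}}2 .
\]
Thus $z\ge\lambda\varepsilon^2/4$, which proves (S).\hfill$\blacksquare$
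\end{proof}

\begin{proof}[Direction 2]
Assume (J) and (S). Fix $\varepsilon\in(0,\frac12]$ and $g\in\mathcal G$. If $g$ agrees with a constant with probability at least $1-\varepsilon$, the center asks nothing and announces that constant. Assume otherwise.

Let $\kappa$ be given by (S) for $\varepsilon$, and put $\eta=\frac15\min\{\kappa,\varepsilon/2\}$. We claim that for every agent $i$, every $a$, and every $\psi$ other than the identity,
\begin{equation}\label{eq:far}
\Pr[g_a\ne\psi(g_{-a})]\ge5\eta.
\end{equation}
If $\Inf_i(g)\ge\varepsilon$, this follows from (S). Suppose that $\Inf_i(g)<\varepsilon$. For the negation, the probability is $1-\Inf_i(g)>\frac12$. For a constant $c$, it is at least $\Pr[g\ne c]-\Inf_i(g)/2>\varepsilon/2$. This proves the claim.

Let $K\ge1$ be given by (J) for $\eta$, and put $\gamma=\eta/K$. Choose a set $A$ and a Boolean function $f$ of $(b_0,b_A)$ that minimize
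\[
\Pr[f\ne g]+\gamma|A|.
\]
The minimum is at most $2\eta$. Hence $\Pr[f\ne g]\le2\eta$ and $|A|\le2K$.

We show that the direct protocol for $(A,f)$ has margin $\gamma$. Fix $i\in A$ and let $e_x=\Pr[f_x\ne g_x]$, so that $e_1+e_{-1}\le4\eta$. Suppose that $b_i=a$. If $i$ is truthful, she errs with probability at most $e_a$. If she lies, her best guess is $\psi(f_{-a})$ for some $\psi$. Let $e'$ be its error probability. There are two cases.

(1) $\psi$ is the identity. The function $f_{-a}$ does not use agent $i$, and it differs from $g$ with probability $(e_{-a}+e')/2$. By minimality this is at least $(e_{-a}+e_a)/2+\gamma$. So $e'\ge e_a+2\gamma$.

(2) $\psi$ is not the identity. By \eqref{eq:far}, $e'\ge5\eta-e_{-a}\ge e_a+\eta\ge e_a+\gamma$.

Now apply Lemma~\ref{lem:exist} with $\sigma=\gamma$ and $\Delta=\gamma/2$. Its hypotheses hold once $\lambda\le\gamma/6$ and $4K\bar\alpha\le\gamma/2$. This is so for all $\lambda$ below a threshold that does not depend on $g$. In the resulting equilibrium, the announced value differs from $g$ with probability at most $2\eta+2K\bar\alpha\le3\eta\le\varepsilon$.\hfill$\blacksquare$
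\end{proof}

For a single function, (J) is automatic. So a single function is curatable exactly when every agent on whom it depends has a positive stake. For example, each majority function of three or more bits is curatable, while the family of all of them is not.

\section{Beyond Mutual Information}

In this section we identify the feature of the price that causes the bound. We stay in the bit model. Let $c$ be an even, convex and continuous function on $[-1,1]$ with $c(0)=0$. Assume that it is continuously differentiable on $(-1,1)$ and that $c'(y)\ge y$ on $[0,1)$. We replace the price by $\lambda\,\E[c(y_i)]$. Mutual information is the case $c'=\operatorname{artanh}$.

\begin{theorem}[Dichotomy]\label{thm:price}
Consider the bit model with the price $\lambda\,\E[c(y_i)]$.
\begin{enumerate}
\item Suppose that $c'$ is unbounded. Then for every $\lambda>0$ there is $R$, depending only on $c$ and $\lambda$, such that $\sum_i\delta_i\le R$ in every equilibrium of every protocol for every social function. Hence the trees of Theorem~\ref{thm:sim} have depth bounded independently of $N$.
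\item Suppose that $c'\le C$ and $\lambda\le1/(8C)$. Then for every $n\ge2$, truthfulness is an equilibrium of the direct protocol for $\mathrm{IP}_n$, and all $2n$ bits are revealed.
\end{enumerate}
The conclusion of part 1 also holds when the price is $\lambda$ times the differential privacy parameter $\max_h|\ln(\pi_i(1,h)/\pi_i(-1,h))|$, taken over the histories that occur with positive probability.
\end{theorem}

\begin{proof}
(1) Let $\Gamma_i=\frac12(D_i(1,h_i)-D_i(-1,h_i))$. Then $|\Gamma_i|\le\frac12$ and $\langle(r_i-1)D_i\rangle=\E[y_i\Gamma_i]$. The variance of $D_i(b_i,h_i)$ given $T$ is $(1-y_i^2)\Gamma_i^2$, so Lemma~\ref{lem:dilution} gives
\[
\sum_i\E[(1-y_i^2)\Gamma_i^2]\le\tfrac14 .
\]
A dilution replaces $y_i$ by $(1-t)y_i$. We divide the equilibrium inequality by $t$ and let $t\to0$. It follows that $|y_i|<1$ almost surely, and that
\begin{equation}\label{eq:foc}
\lambda\,\E[y_ic'(y_i)]\le\E[y_i\Gamma_i].
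\end{equation}
Choose $y^*\in(0,1)$ with $c'(y^*)\ge1/\lambda$. Then, pointwise,
\[
|y_i\Gamma_i|\le\frac\lambda2\,y_ic'(y_i)+\frac{(1-y_i^2)\Gamma_i^2}{2\lambda(1-y^{*2})}.
\]
For $|y_i|\ge y^*$ the first term suffices. For $|y_i|<y^*$, use $|y_i\Gamma_i|\le\frac\lambda2y_i^2+\frac1{2\lambda}\Gamma_i^2$ and $y_i^2\le y_ic'(y_i)$. Substituting in \eqref{eq:foc} and summing,
\[
\sum_i\delta_i\le\sum_i\E[y_ic'(y_i)]\le\frac1{4\lambda^2(1-y^{*2})}.
\]

The differential privacy parameter equals $2\operatorname{artanh}\hat y_i$, where $\hat y_i=\max|y_i|$. It is finite in equilibrium. Under dilution it decreases at the initial rate $2\hat y_i/(1-\hat y_i^2)$, which is at least $\E[y_i\operatorname{artanh}y_i]$. So \eqref{eq:foc} holds with $c'=\operatorname{artanh}$, and the same argument applies.

(2) By Lemma~\ref{lem:ip}, the protocol has margin $\frac14$. Suppose that one agent deviates from truthfulness, and let $\alpha$ be the sum of her two misreporting probabilities. Her profit falls by at least $\alpha/8$. Since $\E|y_i|\ge\E[b_im_i]=1-\alpha$, her price falls by at most $\lambda C\alpha\le\alpha/8$.\hfill$\blacksquare$
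\end{proof}

\section{Future Work}

Several questions lie outside the scope of our results.

\begin{itemize}
\item Independence is what makes a dilution undetectable. With correlated data the center can compare one report with another. It would be interesting to bound the revealed information in terms of the strength of the correlation.

\item Theorem~\ref{thm:class} provides one accurate equilibrium. With observed add-ons, the center's own data can be used to remove the other equilibria \cite{SST}. We do not know when it can do so with hidden add-ons.

\item Theorem~\ref{thm:bound} holds for arbitrary finite data, but Theorems~\ref{thm:sim} and~\ref{thm:class} are proved only for uniform bits. Even for bits, the exponent of the required tree depth is only known to lie between $1/(2\lambda)$ and $3/(2\lambda)$.

\item Our center sees every message. Under secure aggregation her posterior need not be a product distribution, and our proofs do not apply. This leaves open how far cryptography can replace verification.
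\end{itemize}

\appendix

\section{Simulation}

\begin{proof}[Lemma~\ref{lem:reveal}]
Write $H=\sum_S\hat H(S)\prod_{i\in S}b_i$ and $W_k=\sum_{|S|=k}\hat H(S)^2$, so that $\Var(H)=\sum_{k\ge1}W_k$. We bound the high and the low levels separately.

\emph{High levels.} The posterior is a product distribution, so Bayes' rule gives
\[
H(b)=\E_T\Bigl[u(T)\prod_j(1+y_jb_j)\Bigr],
\]
where $b$ is fixed and $T$ has its unconditional distribution. The derivative of this multilinear polynomial with respect to $b_i$ is
\[
\partial_iH(b)=\E_T\Bigl[u(T)\,y_i\prod_{j\ne i}(1+y_jb_j)\Bigr].
\]
The last product is the density of $T$ given $b_{-i}$. By Jensen's inequality,
\[
(\partial_iH(b))^2\le\E_T\Bigl[y_i^2\prod_{j\ne i}(1+y_jb_j)\Bigr].
\]
Averaging over $b$ gives $\E[(\partial_iH)^2]\le\delta_i$. Therefore
\[
\sum_kkW_k=\sum_i\E[(\partial_iH)^2]\le\sum_i\delta_i,
\]
and the levels above $L$ have total weight at most $\frac1L\sum_i\delta_i$.

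\emph{Low levels.} This is the argument of \cite{SS,Gross}. Fix $k\ge1$, and let $H_k$ be the degree-$k$ part of $H$. Given $T$, expand $H_k$ in the mutually orthogonal functions $\prod_{i\in S}(b_i-y_i)$. For $|S|=k$ the coefficient is $\hat H(S)$, and the function has squared norm $\prod_{i\in S}(1-y_i^2)\ge1-\sum_{i\in S}y_i^2$. Hence $\E[\Var(H_k\mid T)]\ge(1-k\theta)W_k$, and
\[
\E\bigl[\E[H_k\mid T]^2\bigr]=W_k-\E[\Var(H_k\mid T)]\le k\theta W_k .
\]
By the Cauchy--Schwarz inequality,
\[
W_k=\E[HH_k]=\E\bigl[u(T)\,\E[H_k\mid T]\bigr]\le\sqrt{k\theta W_k}.
\]
So $W_k\le k\theta$, and the levels $1\le k\le L$ have total weight at most $\theta L^2$.\hfill$\blacksquare$
\end{proof}

\section{Optimality}

\begin{proof}[Lemma~\ref{lem:exist}]
A strategy of $i\in A$ is a pair $(\alpha_1,\alpha_{-1})\in[0,1]^2$, where $\alpha_a=\Pr[m_i=-a\mid b_i=a]$. Note that $\bar\alpha\le3e^{-3}<1$. We show that if all the other agents in $A$ play in $[0,\bar\alpha]^2$, then every best reply of $i$ lies in $[0,\bar\alpha]^2$.

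Let $v(a,m)$ be $i$'s probability of a correct guess when $b_i=a$ and $m_i=m$. It does not depend on her own strategy. It is continuous in the others' strategies, since it is a maximum over finitely many guessing rules. It differs by at most $|A|\bar\alpha$ from its value when the others are truthful. Hence
\[
\Delta_a:=v(a,a)-v(a,-a)\ge\sigma-2|A|\bar\alpha\ge\Delta .
\]
Up to a term that she does not control, her utility is
\[
-\tfrac12(\Delta_1\alpha_1+\Delta_{-1}\alpha_{-1})-\lambda I(b_i;m_i).
\]
This is continuous and concave in $(\alpha_1,\alpha_{-1})$.

A best reply is at least as good as truthfulness, so $\frac12\Delta(\alpha_1+\alpha_{-1})\le\lambda\ln2$. Since $\Delta\ge3\lambda$, this gives $\alpha_1+\alpha_{-1}<\frac12$. Thus $q_a:=\Pr[m_i=a]$ lies in $[\frac14,\frac34]$ for both values of $a$. Moreover,
\[
\frac{\partial I(b_i;m_i)}{\partial\alpha_a}=\frac12\ln\frac{\alpha_a\,q_a}{(1-\alpha_a)\,q_{-a}}.
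\]
If $\alpha_a>0$, the first-order condition is the logit formula of rational inattention \cite{MM}:
\[
\frac{\alpha_a}{1-\alpha_a}=\frac{q_{-a}}{q_a}\,e^{-\Delta_a/\lambda}\le3e^{-\Delta/\lambda}=\bar\alpha .
\]
So $\alpha_a\le\bar\alpha$, as claimed.

The unrestricted best-reply correspondence therefore maps $[0,\bar\alpha]^{2|A|}$ into itself. It has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which is the required equilibrium.\hfill$\blacksquare$
\end{proof}

\end{document}
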